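\documentclass[letterpaper,11pt,leqno]{amsart}
\usepackage{amsmath,amssymb,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb R}
\newcommand{\Hs}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Logarithmic stability beyond $\mu=4\beta$]{Sharp logarithmic stability of the regularized Newton and proximal-gradient dynamics beyond the threshold $\mu=4\beta$}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let $\Phi$ be a convex lower semicontinuous proper function on a Hilbert space, let $B$ be a $\beta$-cocoercive operator, and assume that $\partial\Phi+B$ has a zero. Abbas and Attouch studied a regularized Newton dynamic and a proximal-gradient dynamic for this problem, both with a constant parameter $\mu>0$. We determine how the limit of an orbit depends on its starting point. For $\mu\le4\beta$ the dependence is nonexpansive. For every $\mu>4\beta$, and for both dynamics, we show that the worst-case distance between the limits of two orbits which start $\eps$ apart, within distance $1$ of the equilibria, has exact order $(\log\frac1\eps)^{-1/2}$. When $B$ is the gradient of a convex function, the exact order is $(\log\frac1\eps)^{-1}$. The constants depend only on $\mu/\beta$. The first lower bound is obtained in infinite dimension, and the second in $\R^3$. The upper bounds come from a Lyapunov function with memory. It also gives, for every $\mu>0$, the optimal decay $t^{-1/2}$ of the residual ($t^{-1}$ for gradients).
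\end{abstract}

\maketitle

\section*{Introduction}

In what follows, $\Hs$ denotes a real Hilbert space, $\Phi:\Hs\to\R\cup\{+\infty\}$ is convex, lower semicontinuous and proper, and $B:\Hs\to\Hs$ is $\beta$-cocoercive for some $\beta>0$:
\[
\langle Bx-By,x-y\rangle\ge\beta\|Bx-By\|^2\qquad(x,y\in\Hs).
\]
We always assume that the set $S$ of solutions of
\begin{equation}\label{pb}
\partial\Phi(x)+Bx\ni0
\end{equation}
is nonempty. We speak of the \emph{potential case} when, in addition, $B=\nabla\Psi$ with $\Psi$ convex.

Abbas and Attouch \cite{AA} analyzed two Lipschitz differential equations for \eqref{pb}, each with a constant parameter $\mu>0$. The first is the regularized Newton dynamic of \cite{AS}, \cite{AAS}, namely $v\in\partial\Phi(x)$, $\mu^{-1}\dot x+\dot v+v+Bx=0$. In the variable $y=x+\mu v$ it reads
\begin{equation}\tag{N}
\dot y+y-x+\mu Bx=0,\qquad x=\prox_{\mu\Phi}(y).
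\end{equation}
The second is the proximal-gradient dynamic, which goes back to \cite{Ant}, \cite{Bo}:
\begin{equation}\tag{PG}
\dot x+x-\prox_{\mu\Phi}(x-\mu Bx)=0.
\end{equation}
They proved that $x(t)$ converges weakly to a point of $S$. This holds for every $\mu$ in the case of (N) \cite[Theorem 1.8]{AA}. In the case of (PG) they proved it for $\mu<4\beta$, and for every $\mu$ in the potential case \cite[Theorem 4.2]{AA}.

For $\mu\le4\beta$ both vector fields are monotone. The flows are then nonexpansive, the speed is nonincreasing, and the selected solution is a $1$-Lipschitz function of the Cauchy datum. The step size limit $4\beta$ is also known for splitting algorithms \cite{Gi}, \cite{AT}. Below it, the decay $o(t^{-1/2})$ of the residual follows from the work of Bo\c t and Csetnek \cite{BoCs}. A distinctive feature of \cite{AA} is that it reaches larger values of $\mu$, where (N) is closer to Newton's method. In that range its results are qualitative, and the stability estimates of \cite{Ab} concern bounded time intervals. Our purpose is to find how much of the quantitative theory survives when $\mu>4\beta$.

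\smallskip

1. The rate of convergence survives. Theorem \ref{T:rate} shows that, for every $\mu>0$, the residual is nonincreasing up to a constant factor and decays like $o(t^{-1/2})$, or like $o(t^{-1})$ in the potential case. These exponents are optimal. The same estimates give the weak convergence of (PG) for every $\mu$, which was asked in \cite[Remark 4.3]{AA} and which we need in order to speak of the limit.

\smallskip

2. Stability does not survive, and we measure exactly what is left of it. Consider two orbits which start at distance at most $\eps$ from each other and at most $1$ from the equilibria. Our main result, Theorem \ref{T:main}, gives the worst-case distance between their limits, up to constants depending only on $\mu/\beta$:
\[
\begin{array}{l|c|c}
 & \mu\le4\beta & \mu>4\beta\\ \hline
B\text{ cocoercive} & \eps & (\log\frac1\eps)^{-1/2}\\[2pt]
\text{potential case} & \eps & (\log\frac1\eps)^{-1}
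\end{array}
\]
Thus the constant $4\beta$ of \cite[Theorem 4.2]{AA}, which is not needed for convergence, is the exact threshold for stability. Beyond it, no H\"older estimate holds uniformly, even over convex minimization problems in $\R^3$. In infinite dimension, Corollary \ref{C:fixed} shows that the logarithmic exponents are also optimal for a single problem at a single Cauchy datum.

\smallskip

3. The lower bounds come from explicit pairs of orbits. The two orbits share one component, which serves as a clock. Their other components are opposite, and they rotate and grow exponentially for a time $T\approx\log\frac1\eps$, until their size is comparable to the speed of the clock. The clock then stops, and the gap is frozen. A rectilinear clock has speed $1/T$. With a non-potential operator, the clock can run along a helix at speed $1/\sqrt T$.

\smallskip

Several tools are borrowed. The exponential averaging of Section \ref{S:rate} is a time-domain version of the stability multipliers of Popov and of Zames and Falb \cite{ZF}. Part of our Lyapunov function is a variant of Fukushima's regularized gap function \cite{Fu}, which has been used for projected dynamics in finite dimension, see \cite{Gao}. It is known in control theory that such multipliers do not preserve incremental positivity \cite{KS}. This suggests that convergence need not come with Lipschitz stability, but it gives no modulus. To build $\Phi$ and $B$ from prescribed orbits we use convex interpolation, as in \cite{Ro}, \cite{THG}.

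Section \ref{S:rate} contains the Lyapunov analysis and the rates. Section \ref{S:stab} states the main theorem and proves its upper bounds. Section \ref{S:ex} is devoted to the examples. We close with some open questions.

\section{Decay of the residual for an arbitrary parameter}\label{S:rate}

\subsection{A common formulation}

Set $L=\mu/\beta$. The letters $c,C$ denote positive constants which depend only on $L$. We put
\[
\alpha=\tfrac12\ \text{ in general},\qquad \alpha=1\ \text{ in the potential case}.
\]
Replacing $(\Phi,B)$ by $(\mu\Phi,\mu B)$, we take $\mu=1$ in all proofs. Then $B$ is $\frac1L$-cocoercive, and hence $L$-Lipschitz.

Let $w$ be the state, that is, $w=y$ for (N) and $w=x$ for (PG). Both systems have the form $\dot w+R(w)=0$, where $R$ is $(2+L)$-Lipschitz. We write $Z$ for the set of equilibria. To $w$ we attach four vectors, which are Lipschitz functions of $w$:
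\begin{align*}
&\text{(N)} && p=x=\prox_\Phi w,\quad v=w-p,\quad b=Bx;\\
&\text{(PG)} && x=w,\quad b=Bx,\quad p=\prox_\Phi(x-b),\quad v=x-b-p.
\end{align*}
In both cases the residual is $r:=R(w)=v+b=-\dot w$. An orbit is the same thing as a locally Lipschitz curve $(p,v,x,b)$ such that $v\in\partial\Phi(p)$, $b=Bx$, and
\begin{equation}\label{lin}
\begin{array}{lll}
\text{(N)} & p=x, & \dot x+\dot v+v+b=0;\\[2pt]
\text{(PG)} & p=x+\dot x,\quad & \dot x+v+b=0.
\end{array}
\end{equation}
Along an orbit, the subdifferential inequality shows that $\Phi(p)$ is locally Lipschitz, with derivative $\langle v,\dot p\rangle$ almost everywhere.

Given $z\in S$, we may replace $\Phi$ by $\Phi(\cdot+z)-\Phi(z)+\langle Bz,\cdot\rangle$ and $B$ by $B(\cdot+z)-Bz$. This only translates the orbits. We then say that the problem is \emph{normalized} at $z$. In that case $0\in Z$, $B0=0$ and $\Phi\ge0=\Phi(0)$. In the potential case we can also take $\Psi\ge0=\Psi(0)$.

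\subsection{Rates of convergence}

\begin{theorem}\label{T:rate}
Let $\mu>0$ be arbitrary. Let $w,w_1,w_2$ be orbits of the same system, {\rm(N)} or {\rm(PG)}, and let $0\le s\le t$. Then:

\smallskip
1. $\|\dot w(t)\|\le C\|\dot w(s)\|$.

\smallskip
2. $\|w_1(t)-w_2(t)\|\le C\big(\|w_1(s)-w_2(s)\|+\|\dot w_1(s)\|+\|\dot w_2(s)\|\big)$.

\smallskip
3. $t^{\alpha}\|\dot w(t)\|\le C\dist(w(0),Z)$, and $t^\alpha\|\dot w(t)\|\to0$ as $t\to+\infty$.

\smallskip
4. $x(t)$ converges weakly to an element of $S$.
\end{theorem}

We first average the orbit over its past, then derive a Lyapunov inequality, and finally prove the four items.

\medskip

\noindent\textbf{A. Preliminary results} \ The following form of Gronwall's lemma will be used three times.

\begin{lemma}\label{L:gron}
Let $F,G,g,\varrho$ be nonnegative functions on $[0,+\infty[$, with $F$ locally absolutely continuous and $\dot F+G\le g+\varrho\sqrt{2F}$. Then
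\[
\sup F+\int_0^\infty G\le4I,\qquad\text{where } I=F(0)+\int_0^\infty g+\Big(\int_0^\infty\varrho\Big)^2.
\]
\end{lemma}

\begin{proof}
Fix $t$ and let $F^*=\max_{[0,t]}F$. Integration and Young's inequality give $F(s)+\int_0^sG\le I+F^*/2$ for $s\le t$. Hence $F^*\le2I$ and $\int_0^tG\le2I$.
\end{proof}

For a continuous function $F$ on $[0,+\infty[$, extended by $F(0)$ to negative times, set
\[
\overline F(t)=\int_0^\infty e^{-s}F(t-s)\,ds,\qquad\text{so that}\quad \frac d{dt}\overline F=F-\overline F,\quad \overline F(0)=F(0).
\]
Along an orbit we define
\[
\xi=\overline p,\qquad u=\dot\xi=p-\xi,\qquad\rho(t)=e^{-t}r(0),\qquad D=\overline{\Phi(p)}-\Phi(p)+\langle v,u\rangle,
\]
and
\begin{align*}
&\text{(N)} && \eta=\overline b, && K=\overline{\langle b,x\rangle}-\langle\eta,\xi\rangle;\\
&\text{(PG)} && \eta=b, && K=L\|\rho\|^2.
\end{align*}
When two orbits are involved, $\Delta$ denotes the difference between the quantities attached to them.

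\begin{lemma}\label{L:avg}
The functions $D$ and $K$ are nonnegative, $D(0)=0$, and $K(0)\le L\|r(0)\|^2$. Moreover
\begin{gather}
v=\rho-u-\eta,\label{a1}\\
\dot D+D=\langle\dot v,u\rangle,\qquad\dot K+K\le\langle\dot\eta,u\rangle\qquad\text{a.e.},\label{a2}\\
\|\eta-B\xi\|^2\le LK,\qquad\|r\|^2\le C\big(\|u\|^2+K+\|\rho\|^2\big).\label{a3}
\end{gather}
For two orbits,
\begin{equation}\label{a4}
\langle\Delta v,\Delta\xi\rangle\ge-D_1-D_2,\qquad\langle\Delta\eta,\Delta\xi\rangle\ge-K_1-K_2.
\end{equation}
\end{lemma}

\begin{proof}
Since $\dot u=\dot p-u$ and $\frac d{dt}\Phi(p)=\langle v,\dot p\rangle$, differentiating $D$ gives the first part of \eqref{a2}. Now average the subdifferential inequality at $p_1(t)$ over the past of a second orbit:
\begin{equation}\label{a5}
\overline{\Phi(p_2)}\ge\Phi(p_1)+\langle v_1,\xi_2-p_1\rangle=\overline{\Phi(p_1)}-D_1+\langle v_1,\xi_2-\xi_1\rangle.
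\end{equation}
With two identical orbits this gives $D\ge0$. Adding \eqref{a5} to the symmetric inequality gives the first part of \eqref{a4}.

\smallskip
\emph{Case of} (N). The functions $w$ and $\xi-\eta+\rho$ both solve $\dot w+w=p-b$, and they agree at $t=0$. So they coincide, and \eqref{a1} follows from $v=w-p$. Using $b=\eta+\dot\eta$ and $x=\xi+u$, we find $\dot K+K=\langle\dot\eta,u\rangle$. Also $K(0)=0$.

For a fixed $z\in\Hs$, the average of $\langle b-Bz,x-z\rangle$ is $K+\langle\eta-Bz,\xi-z\rangle$. Cocoercivity and Jensen's inequality therefore give
\begin{equation}\label{a6}
\|\eta-Bz\|^2\le L\big(K+\langle\eta-Bz,\xi-z\rangle\big).
\end{equation}
The choice $z=\xi(t)$ proves $K\ge0$ and the first part of \eqref{a3}. The choice $z=x(t)$ gives $\|\dot\eta\|^2\le L(K+\langle\dot\eta,u\rangle)$. As $r=\rho-u+\dot\eta$, the second part of \eqref{a3} follows.

Finally, average $\langle b_1(t-s_1)-b_2(t-s_2),x_1(t-s_1)-x_2(t-s_2)\rangle\ge0$ with respect to $s_1$ and $s_2$. The result is $K_1+K_2+\langle\Delta\eta,\Delta\xi\rangle\ge0$.

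\smallskip
\emph{Case of} (PG). Here $\dot x+x=p$ and $x(0)=p(0)+r(0)$. Hence $x=\xi+\rho$ and $r=-\dot x=\rho-u$, which gives \eqref{a1} and \eqref{a3}. By cocoercivity, $\langle\dot b,\dot x\rangle\ge\frac1L\|\dot b\|^2$ almost everywhere. Thus
\[
\langle\dot\eta,u\rangle=\langle\dot b,\dot x+\rho\rangle\ge-\tfrac L4\|\rho\|^2\ge-K=\dot K+K.
\]
In the same way, $\langle\Delta\eta,\Delta\xi\rangle=\langle\Delta b,\Delta x-\Delta\rho\rangle\ge-\frac L4\|\Delta\rho\|^2\ge-K_1-K_2$.
\end{proof}

\noindent\textbf{B. Lyapunov analysis} \ The function $W$ below replaces the square of the speed, which we cannot expect to be monotone for large $\mu$.

\begin{proposition}\label{P:lyap}
Set $W=D+K+\frac12\|u\|^2$. Then
\begin{equation}\label{W}
\sup W+\int_0^\infty(D+K)\le C\|r(0)\|^2.
\end{equation}
For two orbits,
\begin{equation}\label{two}
\frac d{dt}\,\frac12\|\Delta\xi\|^2\le D_1+K_1+D_2+K_2+\|\Delta\rho\|\,\|\Delta\xi\|.
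\end{equation}
\end{proposition}

\begin{proof}
By \eqref{a1}, $\dot v=-\rho-\dot u-\dot\eta$. Adding the two relations \eqref{a2}, the terms $\langle\dot\eta,u\rangle$ cancel, and we get
\[
\dot W+D+K\le-\langle\rho,u\rangle\le\|\rho\|\sqrt{2W}.
\]
Since $W(0)\le L\|r(0)\|^2$ and $\int_0^\infty\|\rho\|=\|r(0)\|$, Lemma \ref{L:gron} yields \eqref{W}. Inequality \eqref{two} follows from $\dot\xi=\rho-v-\eta$ and \eqref{a4}.
\end{proof}

\noindent\textbf{C. Proof of Theorem \ref{T:rate}} \ The systems are autonomous, so in items 1 and 2 we may take $s=0$.

\smallskip
1. Combine \eqref{a3} and \eqref{W}.

\smallskip
2. Put $\varrho_0=\|r_1(0)\|+\|r_2(0)\|$. By \eqref{W}, \eqref{two} and Lemma \ref{L:gron}, $\|\Delta\xi\|\le C(\|\Delta p(0)\|+\varrho_0)$. We have $p=\xi+u$, and $w=p+r-Bp$ for (N), while $w=p+r$ for (PG). Since $\|u_i\|+\|r_i\|\le C\varrho_0$, the claim follows.

\smallskip
3. Normalize the problem at the solution which corresponds to the equilibrium nearest to $w(0)$, and set $d=\|w(0)\|$. Then $\|p(0)\|+\|v(0)\|+\|r(0)\|\le Cd$, and $\Phi(p(0))\le\langle v(0),p(0)\rangle\le Cd^2$.

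Let $N=\overline{\langle b,x\rangle}$ for (N), and $N=\langle b,x\rangle$ for (PG). We claim that
\[
\|\eta\|^2\le LN,\qquad\langle\eta,\xi\rangle\ge\tfrac12N-K,\qquad\langle v,\xi\rangle\ge\overline{\Phi(p)}-D.
\]
The first inequality is cocoercivity (use \eqref{a6} with $z=0$ for (N)). The second follows from the definition of $K$ for (N), and from $\xi=x-\rho$ and Young's inequality for (PG). The third is \eqref{a5} with the constant orbit $0$. Consequently
\[
\frac d{dt}\,\frac12\|\xi\|^2+\overline{\Phi(p)}+\tfrac12N\le D+K+\|\rho\|\,\|\xi\|.
\]
Apply Lemma \ref{L:gron} and \eqref{W}, and note that $\int_0^\infty F\le\int_0^\infty\overline F$ when $F\ge0$. We obtain
\begin{equation}\label{int}
\int_0^\infty\big(\Phi(p)+\langle b,x\rangle+\|\eta\|^2\big)\le Cd^2.
\end{equation}
On the other hand, by the definition of $D$ and \eqref{a1},
\begin{equation}\label{en}
\frac d{dt}\overline{\Phi(p)}=\langle v,u\rangle-D\le-\|u\|^2+\langle\rho-\eta,u\rangle.
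\end{equation}
The right-hand side is at most $-\frac12\|u\|^2+\|\rho\|^2+\|\eta\|^2$. So $\int_0^\infty\|u\|^2\le Cd^2$, and by \eqref{a3} and \eqref{W}, $\int_0^\infty\|r\|^2\le Cd^2$. Item 1 gives
\begin{equation}\label{half}
t\|r(t)\|^2\le C\int_{t/2}^t\|r\|^2,
\end{equation}
which proves item 3 with $\alpha=\frac12$.

In the potential case, \eqref{en} and \eqref{a3} give
\[
\frac d{dt}\big(\overline{\Phi(p)}+\Psi(\xi)\big)\le-\tfrac12\|u\|^2+LK+\|\rho\|^2.
\]
Set $H=\Phi(p)+\Psi(p)+\|r\|^2$. Integrating, and using \eqref{a3} and \eqref{W} again, we get $\int_0^\infty\|r\|^2\le CH(0)$. Applied to the shifted orbit, this reads $\int_s^\infty\|r\|^2\le CH(s)$ for every $s\ge0$.

Since $\|p-x\|\le\|r\|$, $\Psi(x)\le\langle b,x\rangle$ and $\|b\|^2\le L\langle b,x\rangle$, we have
\[
\Psi(p)\le\Psi(x)+\|b\|\,\|r\|+\tfrac L2\|r\|^2\le C\big(\langle b,x\rangle+\|r\|^2\big).
\]
Hence $\int_0^\infty H\le Cd^2$ by \eqref{int}. Returning to \eqref{half},
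\[
t^2\|r(t)\|^2\le Ct\min_{[t/4,\,t/2]}H\le C\int_{t/4}^{t/2}H,
\]
which proves item 3 with $\alpha=1$.

\smallskip
4. For (N) this is \cite[Theorem 1.8]{AA}. For (PG), take a constant orbit $z\in S$ in \eqref{two}. The curve $\xi$ is bounded, so the right-hand side is integrable, and $\|\xi(t)-z\|$ has a limit. As $x-\xi=\rho\to0$, so does $\|x(t)-z\|$. Moreover $x-p=r\to0$, and the vector $v+Bp\in(\partial\Phi+B)(p)$ tends strongly to $0$. The operator $\partial\Phi+B$ is maximal monotone, so every weak sequential cluster point of $x$ lies in $S$. Opial's lemma \cite{Op} concludes the proof. \qed

\begin{remark}{\rm The exponents in item 3 are optimal for every $\mu$, by the usual linear examples. Take $\Phi=0$, $\Hs=\mathbb C$, $w(0)=1$, and let $B$ be the multiplication by a number $M$. Both systems reduce to $\dot w=-Mw$. Given $t\ge1/L$, the choice $\operatorname{Re}M=|M|^2/L=1/(2t)$ yields $|\dot w(t)|=\sqrt{L/(2et)}$. The choice $M=1/t$, which is potential, yields $|\dot w(t)|=1/(et)$.}
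\end{remark}

\section{Dependence of the limit on the Cauchy datum}\label{S:stab}

\subsection{The worst-case modulus of continuity}

Fix $\mu$, $\beta$ and one of the two dynamics. Let $\Pi(w_0)\in S$ be the weak limit of $x(t)$ along the orbit issued from $w_0$.

\begin{definition}
For $0<\eps\le\frac12$, $\omega(\eps)$ is the supremum of $\|\Pi(w_+)-\Pi(w_-)\|$ over all problems $(\Hs,\Phi,B)$ with $B$ $\beta$-cocoercive and $S\ne\emptyset$, and over all $w_\pm\in\Hs$ such that
\[
\|w_+-w_-\|\le\eps,\qquad\dist(w_\pm,Z)\le1.
\]
The same supremum, restricted to the potential case, is denoted by $\omega_{\rm pot}(\eps)$.
\end{definition}

The radius $1$ is only a normalization. Indeed, the change
\begin{equation}\label{scale}
(\Phi,B)\longmapsto\big(s^2\Phi(\cdot/s),\ sB(\cdot/s)\big),\qquad s>0,
\end{equation}
preserves $\beta$ and multiplies the orbits by $s$.

\begin{theorem}\label{T:main}
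For each of the systems {\rm(N)} and {\rm(PG)}, and for $0<\eps\le\frac12$, the following hold.

\smallskip
1. If $\mu\le4\beta$, then $\omega(\eps)=\omega_{\rm pot}(\eps)=\eps$.

\smallskip
2. If $\mu>4\beta$, there are constants $c,C>0$, depending only on $\mu/\beta$, such that
\[
\frac c{\sqrt{\log(1/\eps)}}\le\omega(\eps)\le\frac C{\sqrt{\log(1/\eps)}},\qquad\frac c{\log(1/\eps)}\le\omega_{\rm pot}(\eps)\le\frac C{\log(1/\eps)}.
\]
The upper bounds also hold for the distance between the two orbits, uniformly in time. The lower bound on $\omega$ is realized in $L^2(\R)\times\R^2$, and the one on $\omega_{\rm pot}$ in $\R^3$.
\end{theorem}

\begin{proof}[Proof of item 1 and of the upper bounds]
Since $x$ is a nonexpansive function of $w$, weak lower semicontinuity of the norm gives $\|\Pi(w_+)-\Pi(w_-)\|\le\sup_t\|\Delta w(t)\|$.

1. We have $w=x+v$ and $x=p$ for (N), and $w=x=p+v+b$ for (PG). In both cases
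\[
\langle\Delta r,\Delta w\rangle=\langle\Delta v,\Delta p\rangle+\langle\Delta b,\Delta x\rangle+\|\Delta v\|^2+\langle\Delta v,\Delta b\rangle\ge\Big(\frac1L-\frac14\Big)\|\Delta b\|^2.
\]
So the flow is nonexpansive when $L\le4$. The value $\eps$ is attained for $\Phi=0$, $B=0$.

2. Let $s=\frac1{2(2+L)}\log\frac1\eps$. Since $R$ is $(2+L)$-Lipschitz, $\|\Delta w(t)\|\le\sqrt\eps$ for $t\le s$. For $t\ge s$, items 2 and 3 of Theorem \ref{T:rate} give
\begin{equation}\label{upper}
\|\Delta w(t)\|\le C\big(\sqrt\eps+\|r_+(s)\|+\|r_-(s)\|\big)\le C(\sqrt\eps+s^{-\alpha})\le C\big(\log\tfrac1\eps\big)^{-\alpha}.\qedhere
\end{equation}
\end{proof}

The lower bounds are proved in Section \ref{S:ex}. Let us first record what they imply for one fixed problem.

\subsection{The case of a fixed problem}

\begin{corollary}\label{C:fixed}
Let $\mu>4\beta$, and consider either of the two dynamics.

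\smallskip
a) For every problem and every $w_0\in\Hs$,
\[
\|\Pi(w)-\Pi(w_0)\|=o\big(\big|\log\|w-w_0\|\big|^{-\alpha}\big)\quad\text{as }w\to w_0.
\]

b) Let $\sigma:\,]0,\frac12]\to\,]0,+\infty[$ be nondecreasing, with $\sigma(\eps)=o(|\log\eps|^{-\alpha})$ as $\eps\to0$. There exist a problem in a separable Hilbert space (potential if $\alpha=1$) and points $w^j\to w_0$ such that
\[
\frac{\|\Pi(w^j)-\Pi(w_0)\|}{\sigma(\|w^j-w_0\|)}\longrightarrow+\infty.
\]
\end{corollary}

\begin{proof}
a) Use the first inequality in \eqref{upper} with $w_-=w_0$ and $\eps=\|w-w_0\|$. We have $\|r_+(s)\|\le\|r_-(s)\|+C\sqrt\eps$, and $\|r_-(s)\|=o(s^{-\alpha})$ by Theorem \ref{T:rate}.

b) Choose $\eps_j\le\frac12$ with $\sigma(\eps_j)|\log\eps_j|^\alpha\le4^{-j}$. Take the examples $(\Hs_j,\Phi_j,B_j,w_\pm^j)$ given by Theorem \ref{T:main} for $\eps=\eps_j$. Normalize each of them so that $\|w^j_+\|\le1$, and then rescale it by $2^{-j}$ as in \eqref{scale}.

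On the Hilbert sum $\bigoplus_j\Hs_j$, let $\Phi=\sum_j\Phi_j$ and $B=\bigoplus_jB_j$. These are well defined because $\Phi_j\ge0=\Phi_j(0)$ and $B_j0=0$. The operator $B$ is $\beta$-cocoercive, it is a gradient if every $B_j$ is, and $0\in S$. The flow and the map $\Pi$ act componentwise. Let $w_0=(w^j_+)_j$, and let $w^j$ be obtained by replacing the $j$-th component by $w^j_-$. Then
\[
\|w^j-w_0\|\le2^{-j}\eps_j,\qquad\|\Pi(w^j)-\Pi(w_0)\|\ge c\,2^{-j}|\log\eps_j|^{-\alpha}\ge c\,2^j\sigma(\eps_j).\qedhere
\]
\end{proof}

\section{Construction of unstable orbits}\label{S:ex}

In this section $\mu=1$ and $L>4$. The linear relations \eqref{lin} are easy to satisfy. We therefore write down two curves which satisfy them, and afterwards find $\Phi$ and $B$ for which these curves are orbits.

\subsection{Interpolation}

We recall two classical facts, see \cite{Ro}, \cite{THG}, \cite{BC}.

\begin{lemma}\label{L:interp}
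Let $(X_i,V_i)_{i\in I}$ be a nonempty family in $\Hs\times\Hs$.

i) Let $\nu\ge0$. Suppose that there are real numbers $f_i$ such that, for all $i,j$,
\[
f_j-f_i-\langle V_i,X_j-X_i\rangle-\tfrac\nu2\|V_j-V_i\|^2\ge0.
\]
Then there is a convex lower semicontinuous proper function $F$ with $V_i\in\partial F(X_i)$ for all $i$. If $\nu>0$, $F$ can be taken differentiable, with a $\nu$-cocoercive gradient.

ii) If $\langle V_j-V_i,X_j-X_i\rangle\ge\frac1L\|V_j-V_i\|^2$ for all $i,j$, there is a $\frac1L$-cocoercive operator $B:\Hs\to\Hs$ with $BX_i=V_i$ for all $i$.
\end{lemma}

\begin{proof}
i) For $\nu=0$, take $F=\sup_i\big(f_i+\langle V_i,\cdot-X_i\rangle\big)$. For $\nu>0$, the pairs $(V_i,X_i-\nu V_i)$ and the numbers $\langle V_i,X_i\rangle-f_i-\frac\nu2\|V_i\|^2$ satisfy the hypothesis with $\nu=0$. If $F_0$ is the corresponding function, take $F=(F_0+\frac\nu2\|\cdot\|^2)^*$.

ii) The map $X_i\mapsto X_i-\frac2LV_i$ is well defined and nonexpansive. By Kirszbraun's theorem it has a nonexpansive extension $U$ to $\Hs$. Take $B=\frac L2(I-U)$.
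\end{proof}

For locally Lipschitz curves $X,V$ and $\nu\ge0$, we set
\[
\cD^\pm_\nu[X,V](t,t')=\int_t^{t'}\langle V,\dot X\rangle-\langle V(t),\pm X(t')-X(t)\rangle-\tfrac\nu2\|\pm V(t')-V(t)\|^2.
\]
This is the left-hand side in Lemma \ref{L:interp} i) for the two points $(X,V)(t)$ and $\pm(X,V)(t')$, with $f$ a primitive of $\langle V,\dot X\rangle$. We have
\begin{gather}
\cD^+_\nu(t,t')=\int_t^{t'}\langle V(s)-V(t),\dot X(s)\rangle\,ds-\tfrac\nu2\|V(t')-V(t)\|^2,\label{D1}\\
\cD^-_\nu(t,t')=\cD^+_\nu(t,t')+2\langle V(t),X(t')-\nu V(t')\rangle,\label{D2}\\
\cD^\pm_\nu(t,t')+\cD^\pm_\nu(t',t)=\langle\pm V(t')-V(t),\pm X(t')-X(t)\rangle-\nu\|\pm V(t')-V(t)\|^2.\label{D3}
\end{gather}

\subsection{A growing transverse mode}

We identify $\R^2$ with $\mathbb C$. Since $L>4$, we can fix $k_1>1$ and $k_2>4/L$ with $k_1+k_2<2$. For $s>0$, put $Q_0=k_1s^2+is$ and $M_0=k_2s^2-2is$. Then
\[
\frac a2:=\operatorname{Re}\big((1-Q_0)(1-M_0)-1\big)=(2-k_1-k_2)s^2+k_1k_2s^4>0.
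\]
We fix $s$ so small that
\begin{equation}\label{QM}
\operatorname{Re}Q_0>|Q_0|^2,\qquad\operatorname{Re}M_0>|M_0|^2/L,\qquad a\le\tfrac1{40}.
\end{equation}
Let $\chi(t)=\min\{1,\max\{0,-t\}\}$, $Q=\chi Q_0$ and $M=\chi M_0$. Let $\hat w:\R\to\mathbb C$ solve
\[
\frac{d\hat w}{dt}=\big((1-Q)(1-M)-1\big)\hat w,\qquad\hat w(0)=1.
\]
Thus $\hat w=1$ for $t\ge0$, and $|\hat w(t)|\le Ce^{at/2}$ for $t\le0$. Define
\begin{align*}
&\text{(N)} && \hat p=\hat x=(1-Q)\hat w,\quad\hat v=Q\hat w,\quad\hat b=M\hat x;\\
&\text{(PG)} && \hat x=\hat w,\quad\hat b=M\hat x,\quad\hat p=(1-Q)(\hat x-\hat b),\quad\hat v=Q(\hat x-\hat b).
\end{align*}
These curves satisfy \eqref{lin}. To measure their increments, we introduce
\[
q(t)=\frac1{1+e^{-at}},\qquad\delta=\delta(t,t')=\big|\sqrt{q(t)}-\sqrt{q(t')}\big|.
\]

\begin{lemma}\label{L:trans}
For all $t,t'\in\R$ and both signs,
\[
\cD^\pm_0[\hat p,\hat v](t,t')\ge-C\delta^2,\qquad\cD^\pm_{1/L}[\hat x,\hat b](t,t')\ge-C\delta^2.
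\]
\end{lemma}

\begin{proof}
Let $(X,V,\nu)$ be $(\hat p,\hat v,0)$ or $(\hat x,\hat b,1/L)$. For $t\le0$ we have $\frac d{dt}\sqrt q=\frac a2\sqrt q\,(1-q)\ge ce^{at/2}$, and for $t\ge0$ the curves are constant. Hence $|\dot X|+|\dot V|\le C\frac d{dt}\sqrt q$ almost everywhere, and \eqref{D1} gives $|\cD^+_\nu|\le C\delta^2$.

By \eqref{QM} and $0\le\chi\le1$, we have $\langle V,X-\nu V\rangle\ge c|V|^2$ at every time. Therefore
\[
\langle V(t),X(t')-\nu V(t')\rangle\ge c|V(t)|^2-C|V(t)|\delta\ge-C\delta^2,
\]
and we conclude with \eqref{D2}.
\end{proof}

The transverse mode alone violates the interpolation inequalities, but only by $C\delta^2$. This deficit will be compensated by a second component.

\subsection{Clocks}

For $T\ge1/a$, let $t_T<0$ be defined by $q(t_T)=e^{-aT}$.

\begin{definition}\label{D:clock}
A \emph{clock} of duration $T$ and speed $\Omega\in\,]0,1]$, in a Hilbert space $\mathcal K$, is a locally Lipschitz curve $(p,v,x,b):[t_T,+\infty[\,\to\mathcal K^4$ which satisfies \eqref{lin}, is bounded by $C$, converges strongly as $t\to+\infty$, and verifies, for all $t,t'\ge t_T$,
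\begin{gather}
\cD^+_0[p,v](t,t')\ge c\,\Omega^2\delta^2,\label{C1}\\
\langle b(t')-b(t),x(t')-x(t)\rangle-\tfrac1L\|b(t')-b(t)\|^2\ge c\,\Omega^2\delta^2.\label{C2}
\end{gather}
The clock is \emph{potential} if $\cD^+_{1/L}[x,b](t,t')\ge c\,\Omega^2\delta^2$. By \eqref{D3}, this implies \eqref{C2}.
\end{definition}

\begin{proposition}\label{P:glue}
Given a clock, there are a problem on $\mathcal K\times\R^2$ and Cauchy data $w_\pm$ such that
\[
\dist(w_\pm,Z)\le1,\qquad\|w_+-w_-\|\le C\Omega e^{-aT/2},\qquad\|\Pi(w_+)-\Pi(w_-)\|\ge c\,\Omega.
\]
If the clock is potential, the problem can be chosen potential.
\end{proposition}

\begin{proof}
Let $\kappa\in\,]0,1]$. For $t\ge t_T$ put
\[
p_\pm=(p,\pm\kappa\Omega\hat p),\quad v_\pm=(v,\pm\kappa\Omega\hat v),\quad x_\pm=(x,\pm\kappa\Omega\hat x),\quad b_\pm=(b,\pm\kappa\Omega\hat b).
\]
Both curves satisfy \eqref{lin}. Consider the family of all pairs $(p_\pm(t),v_\pm(t))$. To both pairs at time $t$ we assign the value $f(t)=\int_{t_T}^t\langle v_+,\dot p_+\rangle=\int_{t_T}^t\langle v_-,\dot p_-\rangle$. For two members of this family, the left-hand side in Lemma \ref{L:interp} i), with $\nu=0$, equals
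\[
\cD^+_0[p,v](t,t')+\kappa^2\Omega^2\,\cD^\pm_0[\hat p,\hat v](t,t'),
\]
where the sign is $+$ if they lie on the same curve and $-$ otherwise. By \eqref{C1} and Lemma \ref{L:trans}, this is at least $(c-C\kappa^2)\Omega^2\delta^2$. It is nonnegative if $\kappa$ is small, depending only on $L$. So there is a convex lower semicontinuous proper $\Phi$ with $v_\pm(t)\in\partial\Phi(p_\pm(t))$.

In the same way, \eqref{C2}, \eqref{D3} and Lemma \ref{L:trans} show that, for small $\kappa$, Lemma \ref{L:interp} ii) applies to the pairs $(x_\pm(t),b_\pm(t))$. This gives a $\frac1L$-cocoercive $B$ with $b_\pm(t)=Bx_\pm(t)$. If the clock is potential, we use Lemma \ref{L:interp} i) with $\nu=1/L$ instead, and $B$ is the gradient of a convex function.

The two curves are now orbits, and we take $t_T$ as the initial time. They are bounded by $C$ and converge strongly. Their limits are equilibria, since $R$ is continuous. Hence $S\ne\emptyset$, and the initial states lie within distance $C$ of $Z$. These states differ by
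\[
2\kappa\Omega|\hat w(t_T)|\le C\Omega e^{at_T/2}\le C\Omega\sqrt{q(t_T)}=C\Omega e^{-aT/2}.
\]
Since $\hat x=1$ for $t\ge0$, the limits of $x_+$ and $x_-$ differ by $2\kappa\Omega$. It remains to rescale by a constant, using \eqref{scale}.
\end{proof}

We shall construct, for all large $T$, a potential clock in $\R$ with $\Omega=1/T$, and a clock in $L^2(\R)$ with $\Omega=c/\sqrt T$. Taking $T=\frac2a\log\frac1\eps$ in Proposition \ref{P:glue} then gives the lower bounds of Theorem \ref{T:main} for small $\eps$. For the remaining values of $\eps$, the example $\Phi=0$, $B=0$ suffices, after decreasing $c$.

Both clocks are parametrized by $\tau=a^{-1}\log q\in[-T,0]$, where $\tau=0$ corresponds to $t=+\infty$. Thus $q=e^{a\tau}$ and $\dot\tau=1-q$. From now on a prime denotes $d/d\tau$, and $\Delta F=F(\tau_2)-F(\tau_1)$. Given smooth curves $\gamma(\tau)$ and $v(\tau)$, the relations \eqref{lin} hold with $x=\gamma$ and
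\begin{equation}\label{ansatz}
\begin{array}{lll}
\text{(N)} & p=\gamma, & b=-(1-q)(\gamma'+v')-v;\\[2pt]
\text{(PG)} & p=\gamma+(1-q)\gamma',\quad & b=-(1-q)\gamma'-v.
\end{array}
\end{equation}
All these curves are continuous at $\tau=0$, so they converge as $t\to+\infty$. With $q_i=q(\tau_i)$, the inequality $\log s\le2(\sqrt s-1)$ gives, for $\tau_1,\tau_2$ in either order,
\begin{equation}\label{KL}
\int_{\tau_1}^{\tau_2}\big(q(s)-q_1\big)\,ds=\frac1a\Big(q_2-q_1-q_1\log\frac{q_2}{q_1}\Big)\ge\frac{\delta^2}a.
\end{equation}
We also have $|\Delta q|\le2\delta$. Finally, for $0<\theta\le\frac14$, set
\[
G(q)=(1-\theta)q-\theta aq(1-q)\ \text{ for (N)},\qquad G(q)=(1-\theta)q\ \text{ for (PG)}.
\]
In both cases $\frac12\le dG/dq\le1$ on $[0,1]$.

\subsection{The potential case: a rectilinear clock}

Take $\mathcal K=\R$, $\Omega=1/T$, $\theta=\frac14$, and
\[
\gamma=\Omega\tau,\qquad v=\theta\Omega q.
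\]
Then \eqref{ansatz} gives $b=\Omega(G(q)-1)$ and $p'\ge\Omega/2$, and all four curves are bounded by $2$. By \eqref{D1} and \eqref{KL},
\[
\cD^+_0[p,v]\ge\frac{\theta\Omega^2}{2a}\delta^2,\qquad\cD^+_{1/L}[x,b]\ge\frac{\Omega^2}{2a}\delta^2-\frac{2\Omega^2}L\delta^2\ge\Omega^2\delta^2.
\]
This is a potential clock, and the lower bound on $\omega_{\rm pot}$ is proved.

\subsection{The general case: a helical clock}

A clock of speed $T^{-1/2}$ covers a length $\sqrt T$ inside a fixed ball. We obtain the necessary room by translating a Gaussian. In $\mathcal K=L^2(\R)$, let $h(s)$ be the function $\zeta\mapsto(2/\pi)^{1/4}e^{-(\zeta-s)^2}$, and let $h_1=dh/ds$. The curve $h$ is smooth, its derivatives have constant norms, and
\begin{equation}\label{gauss}
\langle h(s_1),h(s_2)\rangle=e^{-(s_2-s_1)^2/2},\qquad\langle h_1(s_1),h(s_2)\rangle=(s_2-s_1)e^{-(s_2-s_1)^2/2}.
\end{equation}
Let $\Omega=\sqrt{\theta/T}$. We shall first choose $\theta$ small, depending on $L$, and then take $T$ large. In particular $1/T\le\Omega\le1$. Until $\theta$ is fixed, the constants $c,C$ depend neither on $\theta$ nor on $T$. Put
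\[
\gamma(\tau)=e^{-\tau/T}h(\Omega\tau),\qquad k(\tau)=e^{-\tau/T}h_1(\Omega\tau),\qquad n=k(0),
\]
so that $\gamma'=\Omega k-\gamma/T$ and $\|n\|=1$. With $p$ given by \eqref{ansatz}, take
\[
v=\Omega^2p+\theta\Omega\,q\,n,
\]
and define $b$ by \eqref{ansatz}. The four curves are bounded by $C$. It remains to prove \eqref{C1} and \eqref{C2}.

\medskip

\noindent\textbf{A. Geometry of the helix} \ Set $m=\min\{1,\Omega|\tau_2-\tau_1|\}$. On $[-T,0]$ we have $1\le e^{-\tau/T}\le e$. Hence $\gamma,k$ are bounded by $C$, $\gamma',k'$ by $C\Omega$, and $\gamma''$ by $C\Omega^2$. It follows that
\begin{equation}\label{H1}
\|\Delta\gamma\|+\|\Delta k\|\le Cm,\qquad\big\|\Delta\big((1-q)\gamma'\big)\big\|\le C\Omega(m+\delta).
\end{equation}
From \eqref{gauss},
\begin{equation}\label{H2}
\|\Delta\gamma\|^2\ge2(1-e^{-m^2/2})\ge\tfrac34m^2,\qquad\langle\Delta k,\Delta\gamma\rangle=0.
\end{equation}
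The next lemma says that a force in the direction $n$ can stop the clock without disturbing the earlier part of the helix.

\begin{lemma}\label{L:J}
Let $f=\langle n,\gamma\rangle$ or $f=\langle n,p\rangle$. For $T$ large, and all $\tau_1,\tau_2\in[-T,0]$,
\[
J_f(\tau_1,\tau_2):=\int_{\tau_1}^{\tau_2}\big(q(s)-q(\tau_1)\big)f'(s)\,ds\ \ge\ \frac\Omega{4a}\delta^2-C\Omega m^2.
\]
\end{lemma}

\begin{proof}
By \eqref{gauss}, $f_0:=\langle n,\gamma\rangle=e^{-\tau/T}\,\Omega\tau\,e^{-\Omega^2\tau^2/2}$. So $f_0\le0=f_0(0)$, and $f_0'\ge\Omega/2$ on $[-\frac1{2\Omega},0]$. The function $f$ is either $f_0$ or $f_0+(1-q)f_0'$. In the second case $f'=(1-aq)f_0'+(1-q)f_0''$, with $|f_0''|\le C\Omega^2$. Thus, in both cases and for $T$ large,
\[
f(0)=0,\qquad f\le C\Omega,\qquad|f'|\le C\Omega,\qquad|\Delta f|\le Cm,\qquad f'\ge\tfrac\Omega4\ \text{ on }[-\tfrac1{2\Omega},0].
\]
Integration by parts gives
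\begin{equation}\label{parts}
J_f(\tau_1,\tau_2)=\int_{\tau_1}^{\tau_2}\big(f(\tau_2)-f(s)\big)q'(s)\,ds.
\end{equation}
We distinguish three cases.

\smallskip
i) If $\tau_1,\tau_2\ge-\frac1{2\Omega}$, then $J_f\ge\frac\Omega{4a}\delta^2$ by \eqref{KL}.

\smallskip
ii) Suppose that $\tau_1,\tau_2\le-\frac1{4\Omega}$. Since $\min\{1,|\tau_2-\tau_1|\}\le m/\Omega$, both $|\Delta q|$ and $\delta$ are at most $e^{-a/(8\Omega)}m/\Omega\le C\Omega m$. By \eqref{parts}, $|J_f|\le Cm|\Delta q|\le C\Omega m^2$, and the claim follows.

\smallskip
iii) Otherwise $m\ge\frac14$. As $\delta\le1$, it is enough to show that $J_f\ge-C\Omega$. For all $s_1,s_2\in[-T,0]$ we have $f(s_2)-f(s_1)\ge-C\Omega(1+|s_2|)$. In \eqref{parts}, apply this to $(s_1,s_2)=(s,\tau_2)$ if $\tau_1<\tau_2$, and to $(s_1,s_2)=(\tau_2,s)$ if $\tau_2<\tau_1$. In both situations $|s_2|\le|s|$, so
\[
J_f\ge-C\Omega\int_{-\infty}^0(1+|s|)q'(s)\,ds\ge-C\Omega.\qedhere
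\]
\end{proof}

\noindent\textbf{B. Proof of \eqref{C1}} \ By \eqref{H1} and \eqref{H2}, $\|\Delta p\|^2\ge\frac14m^2-C\Omega^2\delta^2$ for $T$ large. By \eqref{D1} and Lemma \ref{L:J},
\[
\cD^+_0[p,v]=\frac{\Omega^2}2\|\Delta p\|^2+\theta\Omega\,J_{\langle n,p\rangle}\ge\Big(\frac18-C\theta\Big)\Omega^2m^2+\Big(\frac\theta{4a}-C\Omega^2\Big)\Omega^2\delta^2.
\]
For $\theta$ small and then $T$ large, this is at least $\theta\Omega^2\delta^2$.

\medskip

\noindent\textbf{C. Proof of \eqref{C2}} \ We may assume that $\tau_1<\tau_2$. For both dynamics, \eqref{ansatz} gives
\begin{equation}\label{bdec}
b=\frac{1-q}T\,\gamma-\Omega k+\Omega\,G(q)\,n+E,\qquad E=\Omega q(k-n)-\Omega^2\big(\gamma+(1-q)\gamma'\big).
\end{equation}
We pair the increment of each of these four terms with $\Delta x=\Delta\gamma$.

\smallskip
\emph{First term.} Since $\|\gamma\|$ is decreasing, $\langle\gamma(\tau_2),\Delta\gamma\rangle\le\frac12\|\Delta\gamma\|^2$. Also $0\le\Delta q\le1-q_1$. Therefore
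\[
\big\langle\Delta\big((1-q)\gamma\big),\Delta\gamma\big\rangle=(1-q_1)\|\Delta\gamma\|^2-\Delta q\,\langle\gamma(\tau_2),\Delta\gamma\rangle\ge\tfrac38(1-q_1)m^2.
\]
If $\tau_1\le-1$, this is at least $cm^2$. If $\tau_1>-1$, it is nonnegative, and $m\le\Omega|\tau_2-\tau_1|\le C\Omega\delta$. As $1/T=\Omega^2/\theta$, in both cases the first term contributes at least
\[
\frac c\theta\,\Omega^2m^2-\frac CT\,\Omega^2\delta^2.
\]

\emph{Second term.} It contributes $0$, by \eqref{H2}.

\smallskip
\emph{Third term.} With $f=\langle n,\gamma\rangle$, we have $\Delta q\,\Delta f=J_f(\tau_1,\tau_2)+J_f(\tau_2,\tau_1)$. Moreover $\Delta G/\Delta q\in[\frac12,1]$. By Lemma \ref{L:J}, the contribution is
\[
\Omega\,\Delta G\,\Delta f\ge\frac{\Omega^2}{4a}\delta^2-C\Omega^2m^2.
\]

\emph{Fourth term.} Since $\|k(\tau)-n\|\le C\Omega|\tau|$, the derivative of $\Omega q(k-n)$ has norm at most $C\Omega^2(1+|\tau|)q\le C\Omega^2(\sqrt q)'$. With \eqref{H1}, this gives $\|\Delta E\|\le C\Omega^2(m+\delta)$. So the contribution is at least $-\Omega^2\delta^2-C\Omega^2m^2$.

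\smallskip
Finally, \eqref{bdec} and $|\Delta G|\le2\delta$ give, for $T$ large,
\[
\|\Delta b\|\le2\Omega\delta+C\Omega m+C\Big(\frac1T+\Omega^2\Big)(m+\delta)\le3\Omega\delta+C\Omega m.
\]
Since $L>4$, we get $\frac1L\|\Delta b\|^2\le5\Omega^2\delta^2+C\Omega^2m^2$. Collecting these estimates,
\[
\langle\Delta b,\Delta x\rangle-\frac1L\|\Delta b\|^2\ge\Big(\frac1{4a}-6-\frac CT\Big)\Omega^2\delta^2+\Big(\frac c\theta-C\Big)\Omega^2m^2.
\]
Recall that $\frac1{4a}\ge10$. For $\theta$ small and then $T$ large, the right-hand side is at least $\Omega^2\delta^2$.

\smallskip

We have obtained a clock of speed $\sqrt{\theta/T}$, with $\theta$ depending only on $L$. This proves the lower bound on $\omega$, and completes the proof of Theorem \ref{T:main}. \qed

\begin{remark}{\rm The third dynamic considered in \cite{AA}, the semigroup generated by $-(\partial\Phi+B)$, is nonexpansive for every $\beta$. Its worst-case modulus is therefore $\eps$. In this respect it differs sharply from (N) and (PG) with $\mu>4\beta$.}
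\end{remark}

\section{Perspective}

Our results leave three questions open.

\smallskip

1. In the potential case, the worst-case order is the same in every dimension $d\ge3$. For a general cocoercive operator in a fixed dimension $d\ge3$, we only know that it lies between $(\log\frac1\eps)^{-1}$ and $(\log\frac1\eps)^{-1/2}$. The helix uses infinite dimension to stay away from its own past, and the exponent in $\R^d$ may depend on $d$.

\smallskip

2. We have not optimized the constants. It would be useful to know how they behave as $\mu\downarrow4\beta$, and as $\mu/\beta\to+\infty$, where (N) approaches the continuous Newton method.

\smallskip

3. We have only treated continuous time. The explicit discretizations of (N) and (PG) are the algorithm (FBN) of \cite{AA} and the relaxed forward-backward algorithm. It is natural to ask whether they obey the same logarithmic laws when $\mu>4\beta$ and the time step is small.

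\end{document}
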